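# An Exact Transfer Law from Bidirectional to Causal Attention Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the singular values of causal self-attention as the context length $\ell$ grows. Take any head of a softmax transformer with fixed weights and depth, with rotary or no positional encoding, on a stationary input sequence. Without masks, its singular values converge to a sequence $(\tau_j)$. We prove that with causal masks the number of singular values above $s$ is
$$\frac{\log(s\ell)}{\pi s}\Big(\sum_j\big(\tau_j^2-s^2/4\big)_+^{1/2}+o(1)\Big),$$
uniformly as $s\ell\to\infty$. At the remaining scale $s\asymp1/\ell$, the spectrum has a nondegenerate limit law. For every such head, masking multiplies the quadratic effective rank by $(1+o(1))\log\ell$, and the usual effective rank is $\ell^{1/3+o(1)}$. For differentiable networks, the outlying singular values of the causal Jacobian are given by the bidirectional Jacobian with a complex attention gain running over a circle. A Kronecker-product form of the law holds for arbitrary scores up to a small multiple of $\log\ell$, if the tokens are in random order and an initial segment is discarded.

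## 1 Introduction

A transformer mixes tokens through the attention matrix $A=\operatorname{softmax}(S+M)$, where $S$ holds the query–key scores and $M$ is a mask. Encoders use $M=0$. Decoders use the causal mask, which hides later positions. The singular values of $A$ measure how many directions of token space survive the mixing.

Li and Yao (2026) asked how the causal mask changes this spectrum, particularly in trained networks. They replaced $S$ by the diagonal matrix of its singular values. In this *canonical model*, with finitely many spikes and a bounded bulk, the stable rank is bounded without the mask and of order $\log\ell$ with it. They point out that the diagonal reduction is a modeling choice which isotropy does not justify. They leave open the combined effect of heads, value projections, residual connections and normalization.

We answer these questions for the actual matrices, for fixed networks on long stationary inputs. The weights are arbitrary, so they may be trained.

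**From content to position.** When all scores vanish, bidirectional attention is $\Pi=\mathbf 1\mathbf 1^\top/\ell$ and causal attention is the Cesàro matrix $C_{ij}=\mathbf 1_{\{j\le i\}}/i$. For nonzero scores, we show that each bidirectional mode generates a rescaled copy of the spectrum of $C$. Thus content determines the bidirectional spectrum, and the mask acts on it by one universal transform. The mask amplifies even very weak modes into visible parts of the tail, so the proof must control all modes at all scales.

**Main contributions.** Except in the third item, the network is fixed and the input is stationary.

- We give the singular-value counting function of every causal head, uniformly over all scales $s\gg1/\ell$ (Theorem 1).
- We resolve spectral degeneration at scale $1/\ell$, where a heavy-tailed limit law appears (Theorem 2).
- We prove the transfer law for arbitrary score matrices of any rank, with entries up to a small multiple of $\log\ell$, in random token order and away from the first positions (Theorem 3). This includes isotropic scores of that size.
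- We extend the law to products of attention matrices and to the Jacobian of a whole differentiable network (Theorem 4).
- We derive exact relations between the spectral ranks under the two masks (Theorem 5).

## 2 Related work

**Spectra of one layer.** Nait Saada, Naderi and Tanner (2024), Hayase, Collins and Karakida (2025), and Jerschow (2026) study bidirectional attention at random initialization, with width growing along with $\ell$. Bruno et al. (2026) describe individual attention rows at long context. The closest work on causal spectra is that of Li and Yao (2026). In the canonical model with bounded bulk, they bound the number of bulk singular values above $s$ by $O(s^{-2}\log\ell)$ and prove $\operatorname{erank}_1=\Omega(\log^3\ell)$.

**Causal attention in depth.** Dong, Cordonnier and Loukas (2021) and Wu et al. (2024) study collapse as depth grows at fixed length. We take the limits in the other order. Mean-field descriptions of masked attention appear in Castin, Ablin and Peyré (2024) and Furuya, de Hoop and Peyré (2025). Chowdhury (2026) explains position bias through powers of $C$. Duerinckx, Geshkovski and Rossi (2026) derive a Volterra–Hardy equation for correlations in a causal model on the circle. These last two works are the nearest precursors of Theorem 4, but they concern positional influence rather than singular values.

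**Operator theory.** The zero-score case is classical. See Brown, Halmos and Shields (1965) for the Cesàro operator, and Wilf (1970) and Štampach (2022) for finite sections of $CC^\top$. We use the Toeplitz computation of Kac, Murdock and Szegő (1953), and approximation by terms of small norm and small rank as in Tilli (1998). The coefficient $1/\pi$ times a trace norm is familiar from Volterra operators (Gohberg and Krein, 1970). Convergence of unmasked kernel matrices is standard (Koltchinskii and Giné, 2000), and we claim no novelty for Lemma 1.

## 3 Main result

### 3.1 Setup

The input is a sequence $z_1,z_2,\dots$ in a compact metric space $\mathcal Z$. Positional phases count as part of a token. The initial states are $x_i=e(z_i)\in\mathbb R^d$. In each of $L$ layers, each of finitely many heads computes
$$q_i=\mathsf q(x_i,z_i),\quad k_i=\mathsf k(x_i,z_i),\quad v_i=\mathsf v(x_i,z_i),\qquad S_{ij}=q_i\cdot k_j,$$
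with $q_i,k_i\in\mathbb R^{d_{qk}}$. It outputs $o_i=\sum_jA_{ij}v_j$. The next state is $F(x_i,(o_i^h)_h,z_i)$, where $h$ indexes the heads. The maps may differ between layers and heads.

**Assumption 1 (Fixed network).** The depth, the dimensions and the maps $e,\mathsf q,\mathsf k,\mathsf v,F$ do not depend on $\ell$. The maps are continuous.

This allows residual connections, MLPs, normalization with a positive stabilizing constant, and rotary encodings.

**Assumption 2 (Stationary input).** There is a stationary ergodic process $(Z_i)$ such that, for every $b$ and every continuous $f$ on $\mathcal Z^b$,
$$\frac1\ell\sum_{i\le\ell}f(z_i,\dots,z_{i+b-1})\longrightarrow\mathbb Ef(Z_1,\dots,Z_b).$$

Almost every path of any stationary process satisfies Assumption 2, also after rotary phases are attached (Appendix A). Let $\mu$ be the law of $Z_1$.

Fix a head. Write $A_{\mathrm c}$ for its attention matrix when all layers are causal, and $A_{\mathrm b}$ when all masks are removed and the weights are kept. For a matrix or operator $X$, let $n(s,X)$ count the singular values above $s$. The operator norm is $\|X\|$ and the Schatten norms are $\|X\|_p$. Lists of singular values are padded with zeros.

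**Lemma 1 (Bidirectional limit).** *Under Assumptions 1 and 2, there are continuous maps $\bar q,\bar k$ on $\mathcal Z$ such that the kernel*
$$K(z,z')=\frac{e^{\bar q(z)\cdot\bar k(z')}}{\int e^{\bar q(z)\cdot\bar k(y)}\,d\mu(y)}$$
*satisfies*
$$\sup_{i\ge j}|i(A_{\mathrm c})_{ij}-K(z_i,z_j)|\xrightarrow[j\to\infty]{}0,\qquad \max_{i,j\le\ell}|\ell(A_{\mathrm b})_{ij}-K(z_i,z_j)|\xrightarrow[\ell\to\infty]{}0.$$
*Let $T$ be the operator with kernel $K$ on $L^2(\mu)$, with singular values $\tau_1\ge\tau_2\ge\cdots$. Then $\tau_1\ge1$ and $\sigma_j(A_{\mathrm b})\to\tau_j$ for every $j$. Moreover, $\sigma_j(A_{\mathrm b})=O(j^{-p})$ for every $p$, uniformly in $\ell$.*

### 3.2 The causal spectrum

In the variable $\log i$, the matrix $C$ resembles convolution with $e^{-u/2}\mathbf 1_{\{u>0\}}$. Its Fourier transform and the associated counting function are
$$w(\xi)=\frac1{\frac12+\mathrm i\xi},\qquad \lambda(u)=\frac1{2\pi}\big|\{\xi\in\mathbb R:|w(\xi)|>u\}\big|=\frac1\pi\Big(\frac1{u^2}-\frac14\Big)_+^{1/2}.$$
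Define the continuous function
$$\Lambda(s)=\frac1\pi\sum_j\big(\tau_j^2-s^2/4\big)_+^{1/2},\qquad s\ge0.$$
Thus $\Lambda(s)=s\sum_j\lambda(s/\tau_j)$ for $s>0$, and $\Lambda(0)=\|T\|_1/\pi$.

**Theorem 1 (Transfer Law).** *Under Assumptions 1 and 2, the following hold for every head.*

1. ***Uniform counting law.***
$$\lim_{y\to\infty}\ \sup_{\ell\ge1,\ s\ge y/\ell}\ \left|\frac{s\,n(s,A_{\mathrm c})}{\log(s\ell)}-\Lambda(s)\right|=0.$$

2. ***Singular-value profile.*** *If $j/\log\ell\to\infty$ and $j/\ell\to0$, then*
$$\sigma_j(A_{\mathrm c})\sim\frac{\|T\|_1}{\pi}\,\frac{\log(\ell/j)}{j}.$$

For fixed $s$, a bidirectional mode $\tau_j$ contributes $\lambda(s/\tau_j)\log\ell$ causal modes above $s$. In the range of part 2, all heads have the same profile up to a single factor, the bidirectional trace norm.

The empirical singular-value distributions of $A_{\mathrm b}$ and $A_{\mathrm c}$ both tend to $\delta_0$. By Lemma 1, the first still does so after multiplication by any power of $\ell$. The second does not.

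**Theorem 2 (Causal Bulk Law).** *Under Assumptions 1 and 2, the empirical singular-value distribution of $\ell A_{\mathrm c}$ converges weakly to a probability measure $\nu$ with the following properties.*

1. ***Description.*** *Let $\zeta_b$ be a uniformly chosen singular value of $\big(K(Z_i,Z_j)\mathbf 1_{\{j\le i\}}\big)_{i,j\le b}$, and let $U$ be independent and uniform on $(0,1)$. Then $\zeta_b/U$ converges in law to $\nu$ as $b\to\infty$.*

2. ***Nondegeneracy and tail.*** *We have $\nu(\{0\})=0$ and*
$$\nu((y,\infty))\sim\frac{\|T\|_1}{\pi}\,\frac{\log y}{y},\qquad y\to\infty.$$

### 3.3 Growing scores and isotropic geometry

The next result uses neither assumption. For a permutation $\pi$, write $S^\pi_{ij}=S_{\pi(i)\pi(j)}$.

**Theorem 3 (Kronecker Form).** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1)$. For each $\ell$, let $S$ be any real $\ell\times\ell$ matrix with $\max|S_{ij}|\le c\delta\log\ell$. Let $\pi$ be uniformly random, and put*
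$$A_{\mathrm b}=\operatorname{softmax}(S),\qquad A_{\mathrm c}=\operatorname{softmax}(S^\pi+M).$$
*Let a prime denote deletion of the rows and columns with index at most $\ell^\delta$. Then*
$$\max_j\big|\sigma_j(A_{\mathrm c}')-\sigma_j(C'\otimes A_{\mathrm b})\big|\longrightarrow0$$
*in probability, uniformly in $S$.*

If the left and right singular matrices of $S$ are independent Haar matrices, independent of its singular values, then $S^\pi$ has the law of $S$. The theorem therefore applies to isotropic scores whenever the entry bound holds with probability tending to one. Appendix A shows that the order $\log\ell$ cannot be increased and that the deletion cannot be omitted.

### 3.4 The whole network

Suppose also that $\mathsf q,\mathsf k,\mathsf v,F$ have jointly continuous derivatives in their state and head-output arguments. Let $J_{\mathrm c}$ and $J_{\mathrm b}$ be the $\ell d\times\ell d$ Jacobians of the final states with respect to the initial states.

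The Jacobian of layer $t$ has a tokenwise part and a part acting through keys and values. Under either mask, these converge to the same continuous $d\times d$ matrix functions $D_t(z)$ and $K_t(z,z')$, given in Appendix F. On $L^2(\mu;\mathbb C^d)$, let $D_t$ act by multiplication and let $T_t$ have kernel $K_t$. Define
$$\Phi(w)=(D_L+wT_L)\cdots(D_1+wT_1),\qquad d_0=\max_z\|D_L(z)\cdots D_1(z)\|.$$
The variable $w$ is a gain on every connection between tokens. The values $w(\xi)$ trace the circle $|w-1|=1$.

**Theorem 4 (Network Transfer Law).** *Under Assumptions 1 and 2 and the differentiability condition above, the following hold.*

1. ***Jacobian outliers.*** *For every $s>d_0$,*
$$\frac{n(s,J_{\mathrm c})}{\log\ell}\longrightarrow\frac1{2\pi}\int_{\mathbb R}n\big(s,\Phi(w(\xi))\big)\,d\xi .$$
*In contrast, $n(s,J_{\mathrm b})\to n(s,\Phi(1))$ unless $s$ is a singular value of $\Phi(1)$. If $n(s,\Phi(1))\ge1$, the causal limit is positive.*

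2. ***Cross-token part.*** *Set the diagonal blocks of both Jacobians to zero. Then part 1 holds for every $s>0$, with $\Phi(w)-\Phi(0)$ in place of $\Phi(w)$.*

3. ***Products of attention matrices.*** *Choose one head in each layer. Let $\tilde\tau_j$ be the limiting singular values of the product of their bidirectional attention matrices. For every $s>0$,*
$$\frac{n(s,A_{\mathrm c}^{(L)}\cdots A_{\mathrm c}^{(1)})}{\log\ell}\longrightarrow\sum_j\lambda\big((s/\tilde\tau_j)^{1/L}\big).$$
*This part does not need differentiability.*

The bidirectional network corresponds to the center of the disk, and the causal network to its boundary. Since $\tilde\tau_1\ge1$, part 3 has a consequence that holds for all weights. At every fixed depth, at least $(\frac{\sqrt3}{2\pi}-o(1))\log\ell$ singular values of the causal product exceed one.

### 3.5 Spectral ranks under the two masks

As in Li and Yao (2026), let $\operatorname{srank}(A)=\|A\|_2^2/\|A\|^2$. Let $\operatorname{erank}_p(A)$ be the exponential of the entropy of the weights $\sigma_j(A)^p/\|A\|_p^p$.

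**Theorem 5 (Spectral Ranks).** *Under Assumptions 1 and 2, the Schatten norms and the ranks of $A_{\mathrm b}$ converge to those of $T$. For $A_{\mathrm c}$ the following hold.*

1. ***Schatten norms.*** *For $p>1$,*
$$\|A_{\mathrm c}\|_p^p\sim\frac{\Gamma(p-1)}{\Gamma(p/2)^2}\,\|A_{\mathrm b}\|_p^p\log\ell,\qquad \|A_{\mathrm c}\|_1\sim\frac{\|A_{\mathrm b}\|_1}{2\pi}\log^2\ell .$$

2. ***Effective ranks.***
$$\operatorname{erank}_2(A_{\mathrm c})\sim\operatorname{erank}_2(A_{\mathrm b})\log\ell,\qquad \operatorname{erank}_1(A_{\mathrm c})=\ell^{1/3+o(1)}.$$

3. ***Stable rank.*** *The limit $\rho=\lim\|A_{\mathrm c}\|$ exists in $[2\tau_1,\infty)$, and $\operatorname{srank}(A_{\mathrm c})\sim\rho^{-2}\|T\|_2^2\log\ell$.*

Power sums determine a decreasing summable sequence. Part 1 therefore shows that the transfer is invertible: the causal asymptotics determine every $\tau_j$.

## 4 Real versus canonical attention

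At fixed head dimension, the canonical causal matrix agrees with $C$ outside its first $d_{qk}$ rows. It is a perturbation of $C$ with bounded rank and norm, so it obeys Theorem 1 with $\tau=(1,0,0,\dots)$. The proof of Theorem 5 then gives $\operatorname{erank}_1=\ell^{1/3+o(1)}$ in that model too, replacing the lower bound $\Omega(\log^3\ell)$.

A real head has $\tau_1\ge1$. It also has $\|T\|_1\ge\|T\|_2\ge1$, and $\|T\|_2=1$ only if $K=1$ almost everywhere. So the canonical model predicts the correct orders of growth, but always the smallest possible function $\Lambda$. Its prediction is exact only for asymptotically uniform heads.

For example, take independent uniform signs $z_i$ and scores $S_{ij}=\beta z_iz_j$ with $\beta>0$. Then $K(z,z')=1+zz'\tanh\beta$, so $\tau=(1,\tanh\beta,0,\dots)$. The real tail in Theorem 1 exceeds the canonical tail by the factor $1+\tanh\beta$.

## 5 Conclusion

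For a fixed network on stationary input, the bidirectional spectrum of a head determines its causal spectrum at every scale above $1/\ell$. The same mechanism governs the whole network through the polynomial $\Phi$. These are limit theorems. We prove no rate for fixed networks and report no experiments. Finite-length corrections and depth growing with $\ell$ are not treated.

## Appendix A. Scope of the assumptions

**Inputs.** By Birkhoff's theorem and ergodic decomposition, almost every path of a stationary process on $\mathcal Z$ satisfies Assumption 2. The process $(Z_i)$ is its ergodic component. Changing finitely many tokens has no effect, so a fixed prompt is allowed.

For rotary encoding, the tokens are $(y_i,i\vartheta)$, where $(y_i)$ is stationary and $\vartheta$ lies in a torus. Adding an independent uniform phase makes this sequence stationary. Subtracting a constant phase is a homeomorphism commuting with the shift, so it preserves Assumption 2. The original sequence therefore satisfies the assumption almost surely.

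**Architectures.** Assumption 1 excludes sliding windows, unbounded distance penalties and length-dependent temperatures. An attention sink with bounded score is allowed, but its weight vanishes in the limit.

**The hypotheses of Theorem 3.** For $S=(2\log\ell)I$, both attention matrices are $I+o(1)$ in norm. But $\|C'\|\to2$ by Lemma 3 below, so the conclusion fails.

For $S=bI$ with $b=c\delta\log\ell$, the leading corner of $A_{\mathrm c}$ of size $\lfloor e^{b/2}\rfloor$ is $I+o(1)$. Meanwhile $A_{\mathrm b}=\Pi+o(1)$, so $C\otimes A_{\mathrm b}$ has only $O(\log\ell)$ singular values above $1/4$. The conclusion thus fails without the deletion.

## Appendix B. Preliminaries

We use the standard inequalities
$$n(s+s',X+Y)\le n(s,X)+n(s',Y),\qquad n(s,PXQ)\le n\Big(\frac{s}{\|P\|\|Q\|},X\Big).$$
A perturbation of rank $r$ changes $n(s,\cdot)$ by at most $r$, and passing to a submatrix cannot increase it. Hardy's inequality states that $\|C\|\le2$. Hence a matrix whose entries or blocks are bounded by $\eta C_{ij}$ has norm at most $2\eta$. By polar decomposition,
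$$PXQ^\top\ \text{ and }\ (P^\top P)^{1/2}X(Q^\top Q)^{1/2}\ \text{ have the same nonzero singular values.}\tag{1}$$

### B.1 Proof of Lemma 1

Head outputs are convex combinations of values. By induction, all states lie in a compact set independent of $\ell$ and of the mask.

We claim that each layer has a continuous map $\phi$ such that the causal states satisfy $x_i-\phi(z_i)\to0$, and the bidirectional states satisfy $\max_{i\le\ell}|x_i-\phi(z_i)|\to0$. This is true at the input. For any continuous $g$, equicontinuity and Assumption 2 give
$$\sup_z\Big|\frac1i\sum_{j\le i}g(z,z_j)-\int g(z,y)\,d\mu(y)\Big|\to0 .$$
Suppose the claim holds at the input of a layer. The numerator and denominator of each head output are averages of this kind, up to $o(1)$ errors. The denominator is bounded away from zero. The claim follows for the output of the layer. So do the kernel limits, with $\bar q(z)=\mathsf q(\phi(z),z)$ and $\bar k(z)=\mathsf k(\phi(z),z)$.

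Let $B>0$ bound all coordinates of queries and keys. Expand
$$e^{q\cdot k}=\sum_\alpha\frac{B^{2|\alpha|}}{\alpha!}(q/B)^\alpha(k/B)^\alpha$$
over multi-indices, and absorb the averaged softmax denominator into the query factor. After relabeling, we obtain
$$A_{\mathrm c}=\sum_{m\ge1}c_m\operatorname{diag}(a_m)\,C\operatorname{diag}(b_m),\qquad K(z,z')=\sum_{m\ge1}c_m\psi_m(z)\chi_m(z').\tag{2}$$
The sequences $a_m,b_m$ and the continuous functions $\psi_m,\chi_m$ are bounded by one. They satisfy $a_m(i)-\psi_m(z_i)\to0$ and $b_m(i)-\chi_m(z_i)\to0$.

We order the $c_m$ decreasingly. Since $\sum_nB^{2np}/(n!)^p<\infty$, we have $\sum_mc_m^p<\infty$ for every $p>0$. In particular, $c_{>r}:=\sum_{m>r}c_m$ decays faster than every power of $r$.

The matrix $A_{\mathrm b}$ has the same expansion with $\Pi$ in place of $C$, and its factors converge uniformly in $i\le\ell$. Hence $\sigma_{r+1}(A_{\mathrm b})\le c_{>r}$.

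Truncate $K$ after $r$ terms. Write the result as $K^{[r]}(z,z')=\psi(z)\cdot\chi(z')$, with $\psi=(\sqrt{c_m}\psi_m)_{m\le r}$ and $\chi=(\sqrt{c_m}\chi_m)_{m\le r}$. Put
$$G=\int\psi\psi^\top d\mu,\qquad H=\int\chi\chi^\top d\mu .$$
By (1), the corresponding operator $T^{[r]}$ has the singular values of $G^{1/2}H^{1/2}$. The truncation of $A_{\mathrm b}$ has the same description with empirical Gram matrices, which converge to $G$ and $H$. Both truncation errors have norm at most $c_{>r}$, so $\sigma_j(A_{\mathrm b})\to\tau_j$. Finally, $T1=1$ gives $\tau_1\ge1$. ∎

### B.2 A tail bound at all scales

Write $\operatorname{Log}y=1+\log_+y$, so that $\operatorname{Log}(xy)\le\operatorname{Log}x\operatorname{Log}y$.

**Lemma 2.** *Let $X=\sum_m\alpha_mP_mCQ_m$, where $\alpha_m>0$ and $\|P_m\|,\|Q_m\|\le1$. Suppose that $\theta=\sum_m\alpha_m^{1/4}$ is finite. For all $s>0$,*
$$n(s,X)\le4(\theta^2+\theta^4)\,\frac{\operatorname{Log}(s\ell)}{s}.$$

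*Proof.* We first show that $n(s,C)\le4\operatorname{Log}(s\ell)/s$. We may assume $s<2$. Starting from $a=\lceil1/s\rceil$, cut the indices into consecutive intervals $[a,a+\lfloor sa\rfloor)$. Each left endpoint is at least $1+s/2$ times the previous one, so there are at most $1+4\log_+(s\ell)/s$ intervals.

The diagonal block of each interval has norm at most $s$. The rest of its rows has rank at most one. Fewer than $1/s$ rows precede the first interval. This proves the bound for $C$.

Now put $g=\sum_m\sqrt{\alpha_m}\le\theta^2$ and $u_m=g\sqrt{\alpha_m}$. Give the $m$th summand the threshold $s\sqrt{\alpha_m}/g$. These thresholds sum to $s$, so
$$n(s,X)\le\sum_mn(s/u_m,C)\le\frac{4\operatorname{Log}(s\ell)}s\sum_mu_m\operatorname{Log}(1/u_m).$$
Since $u\operatorname{Log}(1/u)\le u+\sqrt u$, the last sum is at most $\theta^4+\theta^2$. ∎

### B.3 Reduction to a Toeplitz matrix

Let $0<h\le1$, $t_0\ge1/h$ and $t_m=t_0e^{mh}$. For $1\le m\le N$, define the *cell* $I_m=\mathbb N\cap(t_{m-1},t_m]$ and its length $l_m=t_m-t_{m-1}$. Then $l_m\ge e^{(m-1)h}$ and $\big||I_m|-l_m\big|\le1$. Let $R$ be the $N\times N$ matrix
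$$R_{mm'}=(1-e^{-h})e^{-(m-m')h/2}\,\mathbf 1_{\{m'<m\}} .$$
Its row and column sums are at most $2$, so $\|R\|\le2$.

**Lemma 3.**

1. *Let $\psi_i,\chi_i\in\mathbb R^r$ have squared norms at most $\kappa$. Let $B_{ij}=C_{ij}\,\psi_i\cdot\chi_j$ for $i,j\in(t_0,t_N]$. Define*
$$G_m=\frac1{l_m}\sum_{i\in I_m}\psi_i\psi_i^\top,\qquad H_m=\frac1{l_m}\sum_{i\in I_m}\chi_i\chi_i^\top,$$
*and put $\mathcal G=\bigoplus_mG_m$, $\mathcal H=\bigoplus_mH_m$. Then*
$$\max_j\big|\sigma_j(B)-\sigma_j\big(\mathcal G^{1/2}(R\otimes I_r)\mathcal H^{1/2}\big)\big|\le6\kappa h .$$

2. *There is an absolute constant $c_0\ge1$ such that, for $u>c_0h$,*
$$Nh\,\lambda(u+c_0h)-2\le n(u,R)\le Nh\,\lambda(u-c_0h)+2 .$$

*Proof.* The diagonal cell blocks of $B$ have norm at most $\kappa|I_m|/t_{m-1}\le4\kappa h$. Delete them. In each row $i\in I_m$, replace $1/i$ by $1/t_m$. This changes entries by at most $\kappa hC_{ij}$, and hence costs at most $2\kappa h$ in norm.

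Since $R_{mm'}=\sqrt{l_ml_{m'}}/t_m$ for $m'<m$, the resulting matrix is $P(R\otimes I_r)Q^\top$. Here row $i\in I_m$ of $P$ has $\psi_i^\top/\sqrt{l_m}$ in block $m$ and zeros elsewhere, and $Q$ is built in the same way from $\chi_i$. We have $P^\top P=\mathcal G$ and $Q^\top Q=\mathcal H$, so (1) proves part 1.

For part 2, put $a=e^{-h/2}$. Deleting the zero row and column of $R$ leaves $a(1-a^2)(I-aV)^{-1}$, where $V$ is the lower shift of size $N-1$. The matrix $(I-aV)^\top(I-aV)$ differs by rank one from the tridiagonal Toeplitz matrix with eigenvalues
$$(1-a)^2+4a\sin^2(\pi j/2N),\qquad1\le j<N .$$
Therefore $n(u,R)$ is within $2$ of $\frac{Nh}\pi\big|\{\xi\in[0,\pi/h]:w_h(\xi)>u\}\big|$, where
$$w_h(\xi)=\frac{a(1-a^2)}{\sqrt{(1-a)^2+4a\sin^2(h\xi/2)}} .$$
On this interval, $w_h(\xi)=|w(\xi)|\,(1+O(h+h\xi))$. Since $|w(\xi)|\le\min(2,1/\xi)$, we get $w_h=|w|+O(h)$ uniformly. Also $|w(\xi)|\le h/\pi$ for $\xi>\pi/h$. Part 2 follows. ∎

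## Appendix C. Proof of Theorem 1

Put $\kappa=\sum_mc_m$. Both $n(s,A_{\mathrm c})$ and $\Lambda(s)$ vanish for $s\ge2\kappa$. It suffices to consider sequences $(s,\ell)$ with $s\ell\to\infty$ and $s\to s_*\in[0,2\kappa]$. Put $\omega=\log(s\ell)/s$, which tends to infinity. We must show that $n(s,A_{\mathrm c})/\omega\to\Lambda(s_*)$.

Steps 1 and 2 prove this for $A^{[r]}_{ij}=C_{ij}K^{[r]}(z_i,z_j)$, with $r$ fixed. Let $\Lambda_r$ denote the function $\Lambda$ built from $T^{[r]}$.

Fix a small $\varepsilon>0$. Take $h=\varepsilon s$ and $t_0=1/h$, and choose $N$ with $t_N\le\ell<t_{N+1}$. Then
$$Nh\sim\log(s\ell),\qquad N\sim\omega/\varepsilon,\qquad t_0=o(\omega).$$
Apply Lemma 3 with $\psi_i=\psi(z_i)$ and $\chi_i=\chi(z_i)$. Up to $2t_0$, the count $n(s,A^{[r]})$ lies between the counts for the matrices $B$ with $N$ and $N+1$ cells. The argument below applies to both.

**Step 1: almost all cells are equidistributed.** Let $f$ be continuous, and put
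$$e_b(i)=\Big|\frac1b\sum_{j=i}^{i+b-1}f(z_j)-\mu(f)\Big|.$$
By Assumption 2, the Cesàro averages of $e_b$ converge to some $\bar e_b$. The mean ergodic theorem gives $\bar e_b\to0$ as $b\to\infty$. For every cell,
$$\Big|\sum_{i\in I_m}f(z_i)-l_m\mu(f)\Big|\le\sum_{i\in I_m}e_b(i)+O_f(b).$$
We have $l_m\ge hi/2$ for $i\in I_m$, and $\sum_m1/l_m\le2/h$. Thus
$$\frac1N\sum_m\Big|\frac1{l_m}\sum_{i\in I_m}f(z_i)-\mu(f)\Big|\le\frac2{Nh}\sum_{t_0<i\le t_N}\frac{e_b(i)}i+\frac{O_f(b)}{Nh}.$$
Since $\log(t_N/t_0)=Nh\to\infty$, summation by parts shows that the right side tends to $2\bar e_b$. Let $b\to\infty$, and apply the result to the entries of $\psi\psi^\top$ and $\chi\chi^\top$. For each $\eta>0$, all but $o(N)$ cells then satisfy
$$\|G_m^{1/2}-G^{1/2}\|+\|H_m^{1/2}-H^{1/2}\|\le\eta .$$

**Step 2: counting.** Let
$$E=\mathcal G^{1/2}(R\otimes I_r)\mathcal H^{1/2}-R\otimes G^{1/2}H^{1/2}.$$
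Replace the two outer factors one at a time. By Step 1, $E$ is a matrix of rank $o(N)$ plus two terms $P(R\otimes I_r)Q$ with $\|P\|\|Q\|\le\eta\sqrt{2\kappa}$. Lemma 3(2) gives, for small $\eta$,
$$n(2h,E)\le o(N)+2r\,n\big(h/(\eta\sqrt{2\kappa}),R\big)\le o(N)+O(\eta N).$$
As $\eta$ is arbitrary, $n(2h,E)=o(N)=o(\omega)$.

The singular values of $R\otimes G^{1/2}H^{1/2}$ are the products $\sigma_i(R)\sigma_j(T^{[r]})$, and $\|T^{[r]}\|\le\kappa$. Both parts of Lemma 3 now give
$$\frac{\Lambda_r((1+c_1\varepsilon)s)}{1+c_1\varepsilon}-o(1)\le\frac{n(s,A^{[r]})}\omega\le\frac{\Lambda_r((1-c_1\varepsilon)s)}{1-c_1\varepsilon}+o(1),$$
where $c_1$ depends only on $\kappa$. Letting $\varepsilon\to0$ proves the claim for $A^{[r]}$.

**Step 3: removing the truncation.** Given $\varepsilon\in(0,1)$, choose $r\ge1/\varepsilon$ with $\sum_{m>r}c_m^{1/4}\le\varepsilon/2$. In the first $r$ terms of (2), replace $a_m(i)$ and $b_m(i)$ by $\psi_m(z_i)$ and $\chi_m(z_i)$. Each diagonal error is the sum of one supported on finitely many indices and one of arbitrarily small norm. Therefore
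$$A_{\mathrm c}=A^{[r]}+E_1+E_2,$$
where $E_1$ has rank bounded independently of $\ell$, and $E_2$ satisfies the hypothesis of Lemma 2 with $\theta\le\varepsilon$. Consequently,
$$n(\varepsilon s,A_{\mathrm c}-A^{[r]})\le(8\varepsilon+o(1))\,\omega .$$
So $n(s,A_{\mathrm c})$ lies between $n((1+\varepsilon)s,A^{[r]})$ and $n((1-\varepsilon)s,A^{[r]})$, up to this error.

Finally, $\sigma_j(T^{[r]})\to\tau_j$, with the summable bound $\sigma_{j+1}(T^{[r]})\le c_{>j}$. Hence $\Lambda_r\to\Lambda$ uniformly. Letting $\varepsilon\to0$ proves part 1.

For part 2, take $s=a\log(\ell/j)/j$ with $a>0$ fixed. Then $s\to0$, $s\ell\to\infty$ and $\log(s\ell)\sim\log(\ell/j)$. Part 1 gives $n(s,A_{\mathrm c})\sim j\Lambda(0)/a$. Taking $a$ on either side of $\Lambda(0)$ proves the claim. ∎

## Appendix D. Proof of Theorem 2

Cut the indices into consecutive intervals of length $b$, using any of the $b$ offsets. The two end intervals may be shorter. Let $X^\square$ denote the corresponding block-diagonal part of a matrix $X$.

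Put $r=\lfloor\sqrt b\rfloor$ and split (2) as $A_{\mathrm c}=A_{\le r}+A_{>r}$. For $\varepsilon\in(0,1)$ we have three estimates.

- The matrix $A_{\le r}-A_{\le r}^\square$ has rank at most $r(\ell/b+2)$.
- By Lemma 2, $n(\varepsilon/\ell,A_{>r})\le4(\theta_r^2+\theta_r^4)\ell/\varepsilon$, where $\theta_r=\sum_{m>r}c_m^{1/4}$.
- The rows $i\ge\varepsilon\ell$ of $\ell A_{>r}^\square$ form a matrix of norm at most $b\,c_{>r}/\varepsilon$.

As $b\to\infty$, the quantities $r/b$, $\theta_r$ and $b\,c_{>r}$ tend to zero. For large $b$ and then large $\ell$, it follows that
$$n\big(2\varepsilon,\ \ell(A_{\mathrm c}-A_{\mathrm c}^\square)\big)\le2\varepsilon\ell .$$
The empirical singular-value distributions of $\ell A_{\mathrm c}$ and $\ell A_{\mathrm c}^\square$ are then within $2\varepsilon$ in Lévy distance. Lévy balls are convex, so we may average the second distribution over the offsets.

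By Lemma 1, the block of $\ell A_{\mathrm c}$ starting at $a$ equals
$$\frac\ell a\Big[\big(K(z_{a+i},z_{a+j})\mathbf 1_{\{j\le i\}}\big)_{0\le i,j<b}+o(1)\Big]\qquad(a\to\infty).$$
By Assumption 2, the tuples $(a/\ell,z_a,\dots,z_{a+b-1})$ equidistribute to the law of $(U,Z_1,\dots,Z_b)$. The averaged distribution therefore converges to the law $\nu_b$ of $\zeta_b/U$.

Thus, for all large $b$, the distribution for $\ell A_{\mathrm c}$ is eventually within $3\varepsilon$ of $\nu_b$. The sequence $(\nu_b)$ is Cauchy in the complete Lévy metric. Its limit $\nu$ is also the limit for $\ell A_{\mathrm c}$.

The tail formula follows from Theorem 1 with $s=y/\ell$. First let $\ell\to\infty$ at continuity points $y$ of $\nu$, then let $y\to\infty$.

To exclude an atom at zero, note that $i(A_{\mathrm c})_{ii}$ is bounded below by a positive constant. Triangularity gives $\ell^{-1}\log\det(\ell A_{\mathrm c})\ge-O(1)$. By Lemma 2,
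$$\frac1\ell\sum_j\log_+\big(\ell\sigma_j(A_{\mathrm c})\big)=\int_1^\infty\frac{n(y/\ell,A_{\mathrm c})}{\ell y}\,dy=O(1).$$
The negative parts of the logarithms therefore have bounded average too. Hence $\nu([0,y))=O(1/\log(1/y))$ as $y\to0$. ∎

## Appendix E. Proof of Theorem 3

Put $\kappa=\ell^{2c\delta}$ and $K=\ell A_{\mathrm b}$, so that $0<K\le\kappa$. Regard $A_{\mathrm b}$ as the operator with kernel $K$ for the uniform measure on $\{1,\dots,\ell\}$. All exponents written $O(1)$ below are absolute.

We use Hoeffding's inequality for sampling without replacement (Hoeffding, 1963). The mean of $n$ samples from a population in $[-B,B]$ deviates from the population mean by more than $Bt$ with probability at most $2e^{-nt^2/2}$.

**Normalization.** With probability tending to one,
$$\Big|\frac1i\sum_{j\le i}K(a,\pi(j))-1\Big|\le\kappa\ell^{-\delta/3}\qquad\text{for all }a\text{ and all }i>\ell^\delta .$$
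Hence $A_{\mathrm c}'$ differs in norm by at most $\kappa^{O(1)}\ell^{-\delta/3}$ from the matrix $\big(C_{ij}K(\pi(i),\pi(j))\big)_{i,j>\ell^\delta}$.

Split $K=K_1+K_2$ by its singular value decomposition, placing the singular values above $\kappa^{-2}$ in $K_1$. Let $B_1+B_2$ be the corresponding splitting of this matrix.

Since $\|A_{\mathrm b}\|_2\le\kappa$, the kernel $K_1$ has rank $r\le\kappa^6$. Its normalized singular functions are bounded by $\kappa^3$, as one sees by applying the kernel or its transpose. So $K_1(a,b)=\psi(a)\cdot\chi(b)$ with $|\psi|,|\chi|\le\kappa^{O(1)}$, and with Gram matrices
$$G=\operatorname{diag}\big(\sigma_j(A_{\mathrm b})^2\big)_{j\le r},\qquad H=I_r .$$
The entries of $K_2$ are at most $\kappa^{O(1)}$ in absolute value. The fourth powers of its singular values sum to at most $\kappa^{-4}\kappa^2=\kappa^{-2}$.

**The remainder.** Expand
$$\mathbb E\|B_2\|_4^4=\sum_{i,i',j,j'>\ell^\delta}C_{ij}C_{ij'}C_{i'j}C_{i'j'}\ \mathbb E\big[K_2(\pi i,\pi j)K_2(\pi i,\pi j')K_2(\pi i',\pi j)K_2(\pi i',\pi j')\big].$$
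For distinct indices, the permuted quadruple is within $6/\ell$ in total variation of four independent uniform variables. The expectation is then at most $\kappa^{-2}+\kappa^{O(1)}/\ell$. The total weight of all tuples is at most $\|C\|_4^4\le4(1+\log\ell)$.

Tuples with a repeated index have total weight $O(\ell^{-\delta})$. Indeed, the cases $i=i'$, $j=j'$ and $i=j$ contribute at most
$$\sum_{i>\ell^\delta}\Big(\sum_jC_{ij}^2\Big)^2,\qquad\sum_{j>\ell^\delta}\Big(\sum_iC_{ij}^2\Big)^2,\qquad\sum_{i>\ell^\delta}C_{ii}(CC^\top C)_{ii},$$
and each summand is at most $4$ divided by the square of its index. The other cases are symmetric to the last. For small $c$, we conclude that $\mathbb E\|B_2\|_4^4\to0$. So $\|B_2\|\to0$ in probability.

**The leading part.** Apply Lemma 3 with $t_0=\ell^\delta$, choosing $N$ and $h\sim\ell^{-\delta/2}$ so that $t_N=\ell$. Every cell has at least $\ell^{\delta/2}/2$ elements for large $\ell$. Hoeffding's inequality and a union bound give, with probability tending to one,
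$$\max_m\big(\|G_m-G\|+\|H_m-H\|\big)\le\kappa^{O(1)}\ell^{-\delta/5}.$$
For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$. The singular values of $B_1$ are therefore uniformly within
$$\kappa^{O(1)}\ell^{-\delta/10}+2\kappa^{-2}$$
of those of $R\otimes A_{\mathrm b}$.

Lemma 3 with $\psi_i=\chi_i=1$ gives $\max_j|\sigma_j(C')-\sigma_j(R)|=O(\ell^{-\delta/2})$. Replacing $R$ by $C'$ in the Kronecker product thus costs $O(\kappa\ell^{-\delta/2})$. All errors vanish when $c$ is a sufficiently small absolute constant. ∎

## Appendix F. Proof of Theorem 4

### F.1 The layer Jacobians

For one head, differentiation gives
$$\frac{\partial o_i}{\partial x_j}=A_{ij}\big[\partial v_j+(v_j-o_i)q_i^\top\partial k_j\big]+\delta_{ij}\sum_mA_{im}(v_m-o_i)k_m^\top\partial q_i ,$$
where $\partial$ denotes the derivative in the token's own state. The causal Jacobian of layer $t$ therefore has blocks $\delta_{ij}D_t(i)+C_{ij}K_t(i,j)$, with
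$$D_t(i)=\partial_xF+\sum_h\partial_{o^h}F\sum_mA_{im}(v_m-o_i)k_m^\top\partial q_i,$$
$$K_t(i,j)=\sum_h\partial_{o^h}F\;iA_{ij}\big[\partial v_j+(v_j-o_i)q_i^\top\partial k_j\big].$$
Here $F$ is differentiated at token $i$, and the other quantities belong to head $h$.

These blocks are uniformly bounded. Replacing states by their limits and averages by $\mu$-integrals defines the continuous functions $D_t(z)$ and $K_t(z,z')$. By Appendix B.1, the replacement errors vanish as $j\to\infty$, uniformly in $i\ge j$. The bidirectional formulas have $\Pi$ in place of $C$ and $\ell A_{ij}$ in place of $iA_{ij}$. Their errors vanish uniformly in $i,j\le\ell$.

For a continuous scalar, vector or matrix function $f$, write $[f]$ for the block-diagonal matrix with blocks $f(z_i)$.

### F.2 Traces of words

**Lemma 4.** *Let $m\ge2$ and $C_1,\dots,C_m\in\{C,C^\top\}$, with $p$ factors equal to $C$. For continuous scalar functions $f_1,\dots,f_m$,*
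$$\frac{\operatorname{Tr}\big(C_1[f_1]\cdots C_m[f_m]\big)}{\log\ell}\longrightarrow\prod_a\mu(f_a)\cdot\frac1{2\pi}\int_{\mathbb R} w^p\bar w^{m-p}\,d\xi .$$

*Proof.* For $m=2$, we have $\operatorname{Tr}(C[f]C[g])=O(1)$ and
$$\operatorname{Tr}(C[f]C^\top[g])=\sum_i\frac{g(z_i)}{i^2}\sum_{j\le i}f(z_j)=(\mu(f)\mu(g)+o(1))\log\ell .$$
These agree with $\int w^2d\xi=0$ and $\int|w|^2d\xi=2\pi$.

Let $m\ge3$. If $\mu(f)=0$, then
$$\epsilon_j=\sup_{n\ge j-1}\frac1{n+1}\Big|\sum_{a\le n}f(z_a)\Big|\longrightarrow0 .$$
For $j\le i$, the $(i,j)$ entries of $C[f]C^\top$, $C^\top[f]C$ and $C[f]C$ are
$$\frac1{ij}\sum_{a\le j}f(z_a),\qquad\sum_{a=i}^\ell\frac{f(z_a)}{a^2},\qquad\frac1i\sum_{a=j}^i\frac{f(z_a)}a .$$
By summation by parts, each is $O\big(\epsilon_j(1+\log(i/j))/i\big)$. The first two matrices are symmetric and the third is lower triangular. Thus, for any choice of transposes,
$$\|C_1[f]C_2\|_2^2=O\Big(\sum_{j\le\ell}\epsilon_j^2/j\Big)=o(\log\ell).$$
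The word contains a third Cesàro factor, and $\|C\|_2^2\sim\log\ell$. By cyclicity and Cauchy–Schwarz, replacing each $f_a$ by its mean changes the trace by $o(\log\ell)$.

It remains to treat words in $C$ and $C^\top$ alone. Since $(CC^\top)_{ij}=1/\max(i,j)$ and $(C^\top C)_{ij}=\sum_{a=\max(i,j)}^\ell a^{-2}$,
$$CC^\top=C+C^\top-\operatorname{diag}(1/i),\qquad\|C^\top C-CC^\top\|_2=O(1).$$
In a word of length at least three, we may therefore reorder the factors and replace $CC^\top$ by $C+C^\top$, at a cost $O(\sqrt{\log\ell})$. The integrals obey the same rule, because $w\bar w=w+\bar w$. Induction ends at the case $m=2$ or at a pure power. For $m\ge2$, we have $\operatorname{Tr}C^m=O(1)$ and $\int w^md\xi=0$. ∎

### F.3 Counting singular values

Fix $\eta\in(0,1)$. Approximate each $K_t$ uniformly within $\eta$ by a finite sum of kernels $a(z)b(z')^\top$, with $a,b$ continuous. The layer Jacobian then equals
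$$[D_t]+\sum[a]\,C\,[b]^\top,$$
up to an error of norm $O(\eta)$ and an error of rank $O_\eta(1)$. The same holds for the product $J_{\mathrm c}$, because all factors have bounded norm. Write the approximating product as $X=[D]+Y$, where $D=D_L\cdots D_1$.

The matrix $Y$ is a finite sum of words
$$[a]\,C_1[f_1]C_2\cdots[f_{m-1}]C_m\,[b]^\top,\qquad m\ge1.$$
Assign to such a word the operator on $L^2(\mu;\mathbb C^d)$ with kernel
$$w^p\bar w^{m-p}\prod_i\mu(f_i)\;a(z)b(z')^\top,$$
where $p$ counts the factors $C$. Call it the *symbol*. Assign to $[D]$ the operator of multiplication by $D$. Since $[b]^\top[a']=[b\cdot a']$, this assignment respects products and adjoints. The symbol $\Phi_\eta(w)$ of $X$ is within $O(\eta)$ of $\Phi(w)$, uniformly for $|w|\le2$.

For $s>d_0$, put $g=(s^2-D^\top D)^{-1/2}$. By Sylvester's law of inertia, $n(s,X)$ is the number of eigenvalues above one of
$$W=[g]\big([D]^\top Y+Y^\top[D]+Y^\top Y\big)[g].$$
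The same relation holds between $\Phi_\eta(w)$ and the symbol $\widehat W(w)$.

For $n\ge2$, the power $W^n$ is a sum of words with at least two Cesàro factors. Lemma 4 gives
$$\frac{\operatorname{Tr}W^n}{\log\ell}\longrightarrow\frac1{2\pi}\int\operatorname{Tr}\widehat W(w(\xi))^n\,d\xi .$$
Consider the finite measures $(\log\ell)^{-1}\sum_x x^2\delta_x$, where $x$ runs over the eigenvalues of $W$. They are supported in a fixed compact interval and all their moments converge. So they converge weakly to the corresponding measure for the symbol.

Define
$$\mathcal N(s)=\frac1{2\pi}\int n\big(s,\Phi(w(\xi))\big)\,d\xi .$$
Weak convergence and the approximation bounds give
$$\mathcal N(s+O(\eta))\le\liminf\frac{n(s,J_{\mathrm c})}{\log\ell}\le\limsup\frac{n(s,J_{\mathrm c})}{\log\ell}\le\mathcal N(s-O(\eta)).\tag{3}$$

It remains to show that $\mathcal N$ is finite and continuous on $(d_0,\infty)$. Since $\|\Phi(w)-\Phi(0)\|_2=O(|w|)$, its integrand is $O(|w|^2/(s-d_0)^2)$, which is integrable.

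For continuity we use the analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14). If $E(\xi)$ is a holomorphic family of compact operators on a connected domain and $I-E(\xi)$ is invertible somewhere, then it is invertible outside a discrete set. Take
$$E(\xi)=g\big(\Phi(w(\xi))^*\Phi(w(\xi))-\Phi(0)^*\Phi(0)\big)g .$$
This is a polynomial in $(\frac12\pm\mathrm i\xi)^{-1}$ with compact coefficients and no constant term. It extends holomorphically to $|\operatorname{Im}\xi|<1/2$ and tends to zero at infinity. So $s$ is a singular value of $\Phi(w(\xi))$ only for a discrete set of $\xi$. Dominated convergence gives continuity, and (3) proves the causal limit.

For $J_{\mathrm b}$, repeat the argument with $\Pi$ in place of $C$. There is no rank error, and
$$\operatorname{Tr}\big(\Pi[f_1]\cdots\Pi[f_m]\big)\to\prod_a\mu(f_a).$$
This replaces $\log\ell$ by one and the integral by evaluation at $w=1$.

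If $\|\Phi(1)\|>s>d_0$, the maximum principle gives a point of the circle $|w-1|=1$ where $\|\Phi(w)\|>s$. This point is nonzero, because $\|\Phi(0)\|\le d_0$. The inequality then holds on an interval of $\xi$, so $\mathcal N(s)>0$. Part 1 is proved.

For part 2, the diagonal blocks of $J_{\mathrm c}$ are $D(z_i)+o(1)$ as $i\to\infty$. Those of $J_{\mathrm b}$ have the same form, uniformly in $i\le\ell$. Apply the preceding argument to $Y$ alone, with $D$ and $d_0$ replaced by zero in the counting step.

For part 3, apply it with $d=1$, $D_t=0$ and the attention kernels of Lemma 1. The symbol is $w^LT^{(L)}\cdots T^{(1)}$, whose singular values are $|w|^L\tilde\tau_j$. Integrating their counting function gives the stated formula. ∎

## Appendix G. Proof of Theorem 5

The bidirectional power sums converge for every $p>0$, by Lemma 1 and dominated convergence.

For the causal matrix, write $n(s)=n(s,A_{\mathrm c})$. Lemma 2 gives $n(s)=O(s^{-1}\log\ell)$, and $n(s)=0$ for $s\ge2\sum_mc_m$. For $p>1$, Theorem 1 and dominated convergence yield
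$$\frac{\|A_{\mathrm c}\|_p^p}{\log\ell}=\int_0^\infty ps^{p-1}\frac{n(s)}{\log\ell}\,ds\longrightarrow\gamma_p\|T\|_p^p,$$
where, by the beta integral and the duplication formula,
$$\gamma_p=\frac1{2\pi}\int|w(\xi)|^p\,d\xi=\frac{\Gamma(p-1)}{\Gamma(p/2)^2}.$$

For any nonzero matrix $A$, the function $f(p)=\log\|A\|_p^p$ is convex, and
$$\log\operatorname{erank}_p(A)=f(p)-pf'(p).$$
Pointwise convergence of convex functions to a differentiable limit implies convergence of their derivatives. This proves convergence of the bidirectional effective ranks. Since $\gamma_2=1$ and $(\log\gamma_p)'=0$ at $p=2$, it also proves the formula for $\operatorname{erank}_2(A_{\mathrm c})$.

For $p=1$, use
$$\sum_j\sigma_j=\int_0^\infty n(s)\,ds,\qquad\sum_j\sigma_j\log\frac1{\sigma_j}=\int_0^\infty\Big(\log\frac1s-1\Big)n(s)\,ds .$$
Fix a large $y$ and a small $\eta$. The range $s\le y/\ell$ contributes $O_y(\log\ell)$ to either integral, because $n(s)\le\ell$. The range $s\ge\eta$ contributes $O_\eta(\log\ell)$. In between, Theorem 1 gives $n(s)=\Lambda(0)\log(s\ell)/s$, with a relative error that is uniformly small as $y\to\infty$ and $\eta\to0$. Therefore
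$$\sum_j\sigma_j\sim\frac{\Lambda(0)}2\log^2\ell,\qquad\sum_j\sigma_j\log\frac1{\sigma_j}\sim\frac{\Lambda(0)}6\log^3\ell .$$
The first relation is the trace-norm formula. Together they give $\log\operatorname{erank}_1(A_{\mathrm c})=(\tfrac13+o(1))\log\ell$.

Finally, the matrices $A_{\mathrm c}$ are nested corners of one infinite matrix. Their norms are nondecreasing and bounded, so they converge to some $\rho$. Since $\Lambda(s)>0$ for $s<2\tau_1$, Theorem 1 gives $\rho\ge2\tau_1$. The stable-rank formula follows from the case $p=2$. ∎
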